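# WHEN BIC CATCHES UP WITH AIC: INFINITE-DIMENSIONAL NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close BIC, stochastic complexity and the accumulated prediction error criterion (APE) can come to AIC when the true normal regression is infinite-dimensional and is chosen in their favour. For prediction without refitting, they match AIC if and only if the bias decays extremely slowly. If it decays polynomially or faster, the upper limit of the ratio of their risk to that of AIC is at least 2, and this bound is attained. For prediction with repeated refitting, we find the accumulated risk of each rule to first order. It matches that of AIC if and only if the bias decays either extremely slowly or extremely fast. The conditions are explicit, and no regularity is assumed of the coefficients.

*Key words and phrases*: Model selection, prediction lower bound, asymptotic efficiency, accumulated prediction error, AIC, BIC, stochastic complexity, slow variation.

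## 1. Introduction

This paper concerns the best case for BIC and its relatives when none of the candidate regression models is true. Speed and Yu (1993) showed that, under a finite-dimensional truth, BIC, stochastic complexity (SC) and APE attain lower bounds for prediction both with and without refitting. They closed with three infinite-dimensional examples, having squared bias $k^{-a}$, $e^{-k}$ and $\exp(-e^k)$. For these they gave the limits $\infty$, 2 and 1 for the ratio of the prediction errors of BIC and AIC. They concluded that BIC catches up as the bias decays faster.

For exactly which regressions does it catch up? The answer, given in Section 2, depends on the kind of prediction. With repeated refitting, sufficiently fast decay is enough. Without refitting it never is: the value 2 from the second example turns out to be a sharp lower bound for the upper limit of the ratio, over all regressions whose bias decays at least polynomially. In both frameworks BIC also catches up at the opposite extreme, when the bias decays very slowly.

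The results of Section 2 hold for any rule satisfying a pair of risk inequalities, and Section 3 establishes these for APE, SC and BIC. Section 4 returns to the three examples and discusses related work. All proofs are in Section 5.

## 2. Prediction when no model is true

We use the model of Breiman and Freedman (1983), as did Speed and Yu for their examples. Let $y_t=\sum_{j\ge1}\beta_jx_{tj}+\epsilon_t$, where all the $x_{tj}$ and $\epsilon_t$ are independent $N(0,1)$. Our only assumption on the fixed sequence $\beta$ is

$$0<b_k=\sum_{j>k}\beta_j^2<\infty\qquad\text{for every }k\ge0. \tag{2.1}$$

Let $\hat\beta_n(k)$ be the least squares estimate based on $n$ observations and the first $k$ regressors, padded with zeros. A selection rule chooses $\hat k_n\in\{0,\dots,K_n\}$, where $K_n=\lfloor (n-100)_+/2\rfloor$. The constant 100 serves only to keep certain moments finite.

Put $L_n(k)=|\hat\beta_n(k)-\beta|^2$. The excess prediction errors without and with refitting are, respectively,

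$$R_n=\boldsymbol EL_n(\hat k_n),\qquad A_n=\boldsymbol E\sum_{t=1}^n\{y_t-x_t'\hat\beta_{t-1}(\hat k_{t-1})\}^2-n=\sum_{t=0}^{n-1}R_t .$$

For real $s>0$ define

$$G(s)=\min_{k\ge0}(sb_k+k),\qquad r(s)=G(s)/s,\qquad H(s)=\int_0^sr(t)\,dt .$$

AIC has $R_n\sim r(n)$ and $A_n\sim H(n)$ (Theorem 3.2), so these are our benchmarks.

Let $\kappa(s)$ be the largest minimizer in $G(s)$, and put $B(s)=b_{\kappa(s)}$. Then

$$T_n(s)=B(s)+\kappa(s)/n$$

is approximately the risk, at sample size $n$, of the model that is best at sample size $s$. We say that a rule *has weight* $\alpha(n)$ if, whenever $0<c<1<c'$,

$$(1-o(1))\,T_n\!\left(\frac{c'n}{\alpha(n)}\right)\le R_n\le(1+o(1))\,T_n\!\left(\frac{cn}{\alpha(n)}\right). \tag{2.2}$$

Two weights will occur, each with a companion function $\omega$:

$$\alpha(n)=\log n,\qquad \omega(k)=\log k; \tag{2.3}$$

$$\alpha(n)=\log\{1/r(n)\},\qquad \omega(k)=\log(1/b_k). \tag{2.4}$$

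In the three theorems of this section, the rule is assumed to have one of these weights. With $N(\varepsilon)=\min\{k:b_k\le\varepsilon\}$, our conditions of slow and fast decay are

(S) $\quad b_{\lfloor k\omega(k)\rfloor}/b_k\to1$ as $k\to\infty$;

(F) $\quad N(\varepsilon^2)/N(\varepsilon)\to1$ as $\varepsilon\to0$.

### 2.1 *Prediction with repeated refitting*

THEOREM 2.1. *Under* (2.1),

$$A_n\sim\min_{k\ge0}\{nb_k+k\alpha(n)\}. \tag{2.5}$$

*Moreover, $A_n\sim H(n)$ if and only if* (S) *or* (F) *holds.*

For a truth of finite dimension $k^*$, the right side of (2.5) would be asymptotic to $k^*\log n$. This is the bound of Rissanen (1986*a*) that Speed and Yu showed to be attained.

### 2.2 *Prediction without refitting*

Write $\rho=\limsup_nR_n/r(n)$.

THEOREM 2.2. *Suppose that $b_k\le k^{-\delta}$ for some $\delta>0$ and infinitely many $k$. Then*

$$\rho\ \ge\ 1+\max\left\{1,\ \limsup_{n\to\infty}\frac{\log G(n)}{\log\log n}\right\}\ \ge\ 2. \tag{2.6}$$

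*If $b_k^{1/k}\to0$, then $\rho=\infty$.*

The constant arises from two opposing costs. If the best dimension grows faster than $\log n$, the rule lags behind it and accumulates bias. If it grows more slowly, then waiting for a single variable to become significant costs about $n^{-1}\log n$, which exceeds the whole risk of AIC.

THEOREM 2.3. (i) *If $\beta_k^2=\exp\{-k/\log(k+2)\}$, then $R_n/r(n)\to2$.*

(ii) *Under* (2.1), *$R_n\sim r(n)$ if and only if* (S) *holds.*

## 3. APE, stochastic complexity, BIC and AIC

We start with the criterion of Rissanen (1986*b*). Let $e_t(k)=y_t-x_t'\hat\beta_{t-1}(k)$. Until model $k$ becomes available, its predictions are made by the largest model that is. Thus

$$\mathrm{APE}_n(k)=\sum_{t=1}^ne_t(k\wedge K_{t-1})^2 .$$

Here and below a criterion is minimized over $0\le k\le K_n$, with ties broken arbitrarily.

THEOREM 3.1. *Under* (2.1), *the* APE *rule has weight $\log\{1/r(n)\}$.*

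*Remark.* Wei (1992) related APE to BIC in finite dimensions. The closest earlier work is Ing (2007), on infinite-order autoregressions. He obtained the risk of information criteria, and of an APE whose sum starts at a late time common to all models, by comparison with a deterministic penalized minimizer. We borrow that comparison. His results require the minimizer to be well separated (his condition (K.6)). The two constants in (2.2) let us dispense with such conditions, as a necessary and sufficient statement demands.

Next let $\mathrm{RSS}_n(k)$ be the residual sum of squares. The error variance being 1, AIC is $\mathrm{RSS}_n(k)+2k$ and BIC is $\mathrm{RSS}_n(k)+k\log n$. With $X_k$ the $n\times k$ design matrix and a $N(0,\tau I_k)$ prior, $\tau>0$ fixed,

$$2\,\mathrm{SC}_n(k)=n\log2\pi+\log\det(I+\tau X_kX_k')+y'(I+\tau X_kX_k')^{-1}y .$$

THEOREM 3.2. *Under* (2.1), *the* BIC *and* SC *rules have weight $\log n$. The* AIC *rule has $R_n\sim r(n)$ and $A_n\sim H(n)$.*

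The assertion about AIC is a version of the efficiency theorems of Shibata (1981, 1983) and Breiman and Freedman (1983). We include it because our proof gives it at no extra cost.

COROLLARY 3.1. *Theorems* 2.1–2.3 *apply to* BIC *and* SC *with* (2.3), *and to* APE *with* (2.4). *In each comparison, $r(n)$ and $H(n)$ may be replaced by the corresponding risks of* AIC.

## 4. Discussion

In the following examples, "ratio" means the risk of BIC, SC or APE divided by that of AIC. The first three are those of Speed and Yu.

*Example* 1. Let $b_k=k^{-a}$ for $k\ge1$, and put $\gamma=a/(a+1)$. Then $B(s)\sim(as)^{-\gamma}$ and $r(s)\sim(1+a)B(s)$. In both frameworks the ratio is asymptotic to $(\log n)^\gamma/(1+a)$ for BIC and SC, and to $(\gamma\log n)^\gamma/(1+a)$ for APE. So APE is not equivalent to BIC here.

*Example* 2. Let $b_k=e^{-k}$. Then $G(s)\sim\log s$, while $sB(s)$ repeatedly sweeps the interval from $1/(e-1)$ to $e/(e-1)$. With refitting the ratio tends to 2. Without refitting its lower and upper limits are $1+1/(e-1)\approx1.58$ and $2+1/(e-1)\approx2.58$.

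*Example* 3. Let $b_k=\exp(-e^k)$. Condition (F) holds, so with refitting the ratio tends to 1. Without refitting it is unbounded.

*Example* 4. Let $b_k=1/\log(k+2)$. Condition (S) holds for either $\omega$, and both ratios tend to 1.

The limits $\infty$, 2 and 1 are therefore correct for prediction with refitting. For one-step prediction, where they were stated, the last two are what one gets by treating $k$ as continuous, and they do not hold for the rules themselves.

Ing (2007) proved, for autoregressions, that BIC is inefficient for certain exponentially and algebraically decaying biases. Shao (1997) gave sufficient conditions for the efficiency of criteria with diverging penalties. We know of no earlier characterization like those above, and no earlier universal constant like that in (2.6). The cost of a barely significant variable is familiar from worst-case analyses, such as Foster and George (1994) and Yang (2005). There the parameter may change with $n$, whereas (2.6) holds at every fixed parameter satisfying its hypothesis.

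The factor 2 is a consequence of the size of the penalty. For the penalty $\lambda k\log n$, with $\lambda>0$ fixed, the same proofs give the sharp constant $1+\lambda$. This agrees with Ing's finding that suitable penalties of order $o(\log n)$ per parameter are efficient under exponential decay.

With weight $\log n$, the right side of (2.5) is $n$ times an index of resolvability, which Barron and Cover (1991) introduced as an upper bound on risk. Here it is the accumulated risk itself. Van Erven *et al.* (2012) studied the loss that Bayesian methods accumulate by moving to larger models too late. Theorem 2.1 says exactly when that loss is negligible for our rules.

We have used normality and nesting throughout, and a known variance for the criteria other than APE. The deductions from (2.2) are deterministic, so an extension to other models would mainly require a proof of (2.2).

## 5. Proofs

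We prove Theorems 3.1 and 3.2 together, and then Theorems 2.2, 2.3 and 2.1. Constants $C$ do not depend on sample sizes or model dimensions.

The function $G$ is concave, piecewise linear and strictly increasing, with $G(0)=0$ and right derivative $B$. Also $B\le r\downarrow0$ and $\kappa\le G$. By (2.1), $\kappa(s)\uparrow\infty$, so $G(n)\to\infty$, while $G(n)=o(n)$. Finally,

$$nT_n(s)=G(s)+(n-s)B(s) \tag{5.1}$$

is a tangent to $G$ evaluated at $n$. Hence $T_n(s)\ge r(n)$, and $T_n(s)$ is nonincreasing in $s\le n$.

Write $\sigma_k^2=1+b_k$, $m_k=100+2k$, and $[X]=\|X-\boldsymbol EX\|_8$, the norm being that of $L^8$. By Proposition 3.1 of Leeb (2008), which follows Breiman and Freedman,

$$\mathrm{RSS}_n(k)\overset d=\sigma_k^2\chi^2_{n-k},\qquad L_n(k)\overset d=b_k+\sigma_k^2\chi^2_k/\chi^2_{n-k+1},$$

with independent variables in the ratio. Of course $L_n(0)=b_0$. For $1\le k\le K_n$ it follows that

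$$1+\boldsymbol EL_n(k)=\sigma_k^2\frac{n-1}{n-k-1},\qquad [L_n(k)]\le C\sqrt k/n. \tag{5.2}$$

Below, $\eta>0$ is arbitrary. The symbol $W$ denotes a nonnegative random variable, possibly different at each occurrence, with $\boldsymbol EW^2\le C_\eta$.

LEMMA 5.1. *Suppose that $Y_a=0$ for some integer $a$, and that $\|Y_k\|_8\le Cd_k^{1/2}$ with $d_k\ge|k-a|$. Then $|Y_k|\le\eta d_k+W$ simultaneously for all $k$.*

PROOF. Take $W=\sup_k(|Y_k|-\eta d_k)_+$. Then $W^2\le\sum_{k\ne a}Y_k^8/(\eta d_k)^6$, whose mean is at most $C\eta^{-6}\sum_{k\ne a}|k-a|^{-2}$. □

LEMMA 5.2. *Put $Z(k)=nb_k+k$. If $\boldsymbol E\hat k_n^2=O(G(n)^2)$, then $nR_n=\boldsymbol EZ(\hat k_n)+o(G(n))$.*

PROOF. By (5.2) and Lemma 5.1 with $a=0$,

$$|nL_n(k)-Z(k)|\le C(kb_k+k^2/n)+\eta k+W\qquad(k\le K_n).$$

Now use $kb_k\le\eta k+C_\eta$, $G(n)\to\infty$ and $G(n)=o(n)$. □

LEMMA 5.3. *Let $0\le k<l\le K_n$, $d=l-k$ and $\Delta=b_k-b_l$. Then*

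$$[\mathrm{RSS}_n(k)-\mathrm{RSS}_n(l)]+[\mathrm{APE}_n(k)-\mathrm{APE}_n(l)]\le C(d+n\Delta)^{1/2}.$$

PROOF. For $t\ge m_l$ put $D_t=\mathrm{RSS}_t(k)-\mathrm{RSS}_t(l)$. Conditioning on the first $l$ regressors shows that

$$D_t\overset d=(\Delta^{1/2}\chi_{t-k}+\sigma_lz)^2+\sigma_l^2\chi^2_{d-1},$$

where $z$ is $N(0,1)$ and the three variables are independent. As $\Delta\le b_0$, we obtain

$$[D_t]\le C(d+t\Delta)^{1/2},\qquad\|D_t\|_p\le C_p(d+t\Delta). \tag{5.3}$$

This deals with RSS.

For APE we use the bound $\|\sum M_t\|_8^2\le C\sum\|M_t\|_8^2$ for martingale differences $M_t$. It follows from the square function inequality (Burkholder (1973)) and Minkowski's inequality.

The terms of $\mathrm{APE}_n(k)-\mathrm{APE}_n(l)$ with $t\le m_{k+1}$ vanish. Fewer than $2d$ terms have $m_{k+1}<t\le m_l$. Given the past, $e_t(j)$ is $N(0,1+L_{t-1}(j))$. So by (5.2), each of these terms is a martingale difference of bounded norm plus a term with $[\,\cdot\,]\le Ct^{-1/2}$. Together they contribute at most $C\sqrt d$.

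For $t>m_l$, let $h_j$ and $v_j$ be the leverage and the ordinary residual of observation $t$ when model $j$ is fitted to the first $t$ observations. The standard updating formulae are

$$e_t(j)=\frac{v_j}{1-h_j},\qquad\mathrm{RSS}_t(j)-\mathrm{RSS}_{t-1}(j)=\frac{v_j^2}{1-h_j}.$$

With $g(h)=h/(1-h)^2$, the remaining terms therefore add up to

$$D_n-D_{m_l}+\sum_{m_l<t\le n}\xi_t,\qquad\xi_t=g(h_k)v_k^2-g(h_l)v_l^2 .$$

By (5.3), only the last sum needs attention.

Consider the data matrix made of the first $l$ regressors followed by the response. Let $\mathcal G_t$ be generated by the Gram matrix of its first $t$ rows, together with all later rows. These $\sigma$-fields decrease in $t$, and $\xi_t$ is $\mathcal G_{t-1}$-measurable.

Apply Gram–Schmidt to the columns of the first $t$ rows. By rotational invariance, the orthonormal factor is independent of $\mathcal G_t$. Its last row $(u_1,\dots,u_{l+1})$ is distributed as $l+1$ coordinates of a uniform unit vector in $\boldsymbol R^t$. For certain $\mathcal G_t$-measurable $\gamma_i$,

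$$h_j=\sum_{i\le j}u_i^2,\qquad v_j=\sum_{i>j}\gamma_iu_i,\qquad\mathrm{RSS}_t(j)=\sum_{i>j}\gamma_i^2 .$$

Consequently, for every fixed $p$,

$$\|v_j\|_p\le C_p,\quad\|v_k-v_l\|_p\le C_p(\Delta+d/t)^{1/2},\quad\|h_l\|_p\le C_pl/t,\quad\|h_l-h_k\|_p\le C_pd/t .$$

Since $t>100+2l$, the beta distribution of $h_l$ gives

$$\boldsymbol E(1-h_l)^{-48}=\prod_{i=1}^{48}\frac{t-2i}{t-l-2i}\le2^{48}.$$

Now $|\xi_t|\le2(1-h_l)^{-3}\{h_l|v_k^2-v_l^2|+(h_l-h_k)v_l^2\}$, so Hölder's inequality yields

$$\|\xi_t\|_8\le C\{(l/t)(\Delta+d/t)^{1/2}+d/t\}.$$

The squares of these bounds sum over $t>2l$ to at most $C(d+l\Delta)$. Thus the reverse martingale differences $\xi_t-\boldsymbol E(\xi_t\mid\mathcal G_t)$ have a sum of norm at most $C(d+l\Delta)^{1/2}$.

Finally, $\boldsymbol E(v_j^2\mid\mathcal G_t,h_j)=\mathrm{RSS}_t(j)(1-h_j)/(t-j)$ and $\boldsymbol E\{h_j/(1-h_j)\}=j/(t-j-2)$. Hence

$$\boldsymbol E(\xi_t\mid\mathcal G_t)=q_kD_t-(q_l-q_k)\mathrm{RSS}_t(l),\qquad q_j=\frac{j}{(t-j)(t-j-2)} .$$

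Here $q_k\le Cl/t^2$ and $0\le q_l-q_k\le Cd/t^2$. Therefore

$$\sum_{t>m_l}[\boldsymbol E(\xi_t\mid\mathcal G_t)]\le C\sum_{t>2l}\{lt^{-2}(d+t\Delta)^{1/2}+dt^{-3/2}\}\le C(d+l\Delta)^{1/2}.\qquad\square$$

LEMMA 5.4. *Let $\hat k$ minimize one of the four criteria, and let $a\le K_n$ be nonrandom. Then*

$$P(\hat k)-P(a)\le\eta\,(n|b_{\hat k}-b_a|+|\hat k-a|)+W,\qquad P(k)=\sum_{j\le k}(\pi_j-\nu_j\beta_j^2), \tag{5.4}$$

*where, uniformly in $1\le j\le K_n$, we have $0\le\nu_j\le2n$, $\nu_j=n+O(j\log(n/j))$ and*

$$\pi_j=\begin{cases}1-b_j&\text{for AIC},\\ \log n+O(1)&\text{for BIC and SC},\\ \sigma_j^2\log(n/j)+O(1)&\text{for APE}.\end{cases}$$

*For* APE *we also have $\pi_j\ge\log(n/m_j)\ge0$.*

PROOF. For AIC, BIC and APE, let $P(k)$ be the mean of the criterion at $k$ minus its mean at 0. Then (5.4) follows from Lemmas 5.1 and 5.3, and it remains to compute the increments of $P$.

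The mean increment of RSS at step $j$ is $-\sigma_j^2-(n-j+1)\beta_j^2$, which settles AIC and BIC. For APE, (5.2) gives

$$\pi_j=\sigma_j^2\sum_{t=m_j}^{n-1}\frac{t-1}{(t-j)(t-j-1)},\qquad\nu_j=\sum_{t=m_j}^{n-1}\frac{t-1}{t-j}.$$

The first summand is at least $1/t$ and equals $1/t+O(j/t^2)$. The second is at most 2 and equals $1+O(j/t)$. The stated bounds follow.

For SC, recall that the singular values of an $n\times K$ standard normal matrix, $K\le n$, lie within $\sqrt K+u$ of $\sqrt n$ except with probability at most $2e^{-u^2/2}$ (Davidson and Szarek (2001), Theorem II.13). So outside an event of exponentially small probability, $X_{K_n}'X_{K_n}$ has its eigenvalues in $[n/16,4n]$ and $|y|^2\le2\sigma_0^2n$.

When this holds, $|\hat\beta_n(k)|^2\le32\sigma_0^2$ for all $k\le K_n$, whence

$$y'(I+\tau X_kX_k')^{-1}y=\min_\gamma\{|y-X_k\gamma|^2+|\gamma|^2/\tau\}=\mathrm{RSS}_n(k)+O(1).$$

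Adding the $j$-th column $x$ multiplies the determinant by $1+\tau x'(I+\tau X_{j-1}X_{j-1}')^{-1}x$. This quadratic form lies between the squared distance of $x$ from the earlier columns and $|x|^2$, and so in $[n/16,4n]$. Thus the increments of $2\,\mathrm{SC}$ and BIC differ by uniformly bounded amounts, which we absorb in $\pi_j$. On the exceptional event we keep the BIC values of $\pi_j$ and add $Cn\log n$ to $W$. □

PROOF OF THEOREMS 3.1 AND 3.2. Write $G=G(n)$. Let $\alpha$ be the asserted weight, with $\alpha=1$ for AIC. Throughout, $n$ is large.

*Step 1: large models.* Take $a=\kappa(n)$, so that $a\le G$ and $nb_a\le G$. We claim that $\sum_{a<j\le l}\pi_j\ge l/10$ whenever $4G\le l\le K_n$. For APE all the terms are nonnegative, and those with $j\le l/2$ are at least $\log2-o(1)$. For the other rules every term is at least $1/2$.

If $\hat k\ge4G$, then (5.4) with $\eta=1/20$ gives $\hat k/10-2G\le(G+\hat k)/20+W$. So in every case

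$$\hat k\le41G+20W,$$

and Lemma 5.2 applies. Outside $\Omega=\{\hat k\le61G\}$ we have $W>G$ and $Z(\hat k)\le62W$. Therefore

$$\mathrm{pr}(\Omega)\to1,\qquad nR_n=\boldsymbol E\{Z(\hat k)1_\Omega\}+o(G). \tag{5.5}$$

*Step 2: the effective penalty.* Now take $a=\kappa(s)$, where $s\le n$ and $s\to\infty$. We claim that, uniformly in $k\le61G$,

$$P(k)-P(a)=n(b_k-b_a)+\alpha(k-a)+o(n|b_k-b_a|+\alpha|k-a|+G). \tag{5.6}$$

Since $G=o(n)$, we have $\nu_j\sim n$ uniformly in $j\le61G$. This settles BIC and SC.

For APE, $\log(n/j)=\alpha+\log(G/j)$. The last term is $o(\alpha)$ when $G/\alpha\le j\le61G$. Its sum over $j<G/\alpha$ is at most $(G/\alpha)(1+\log\alpha)=o(G)$.

There remain the terms $b_j\log(n/j)$ for APE and $b_j$ for AIC. For $j$ between $k$ and $a$ we have $b_j\le b_a+|b_k-b_a|$. Since $b_a\to0$ and $\sum_{j\le61G}\log(n/j)=o(n)$, these terms also fall within the error in (5.6).

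Put $U=n(b_{\hat k}-b_a)$ and $V=\alpha(\hat k-a)$. By (5.4) and (5.6),

$$U+V\le2\eta(|U|+|V|+G)+W\qquad\text{on }\Omega. \tag{5.7}$$

For AIC take $s=n$. Then (5.7) gives $(1-2\eta)Z(\hat k)\le(1+4\eta)G+W$ on $\Omega$. Since $Z\ge G$ always, (5.5) shows that $R_n\sim r(n)$. As $H(n)\to\infty$, summation gives $A_n\sim H(n)$.

*Step 3: the other three rules.* For these, $\alpha\to\infty$. Fix $0<c<1<c'$, and put $s_-=cn/\alpha$, $s_+=c'n/\alpha$ and $a_\pm=\kappa(s_\pm)$.

If $a=a_-$ and $\hat k<a$, the minimizing property of $a$ gives $0<-V\le cU$. If $a=a_+$ and $\hat k>a$, it gives $0\le-U\le V/c'$. In either case $U+V$ is at least a fixed positive multiple of $|U|+|V|$. For small $\eta$, (5.7) then yields $|U|+|V|\le C(\eta G+W)$ on $\Omega$, with $C$ depending only on $c$ and $c'$.

Let $\tilde k$ be the point of $[a_-,a_+]$ nearest to $\hat k$. Since $\eta$ is arbitrary,

$$\boldsymbol E\{|Z(\hat k)-Z(\tilde k)|1_\Omega\}=o(G).$$

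For $k\in[a_-,a_+]$ we have

$$Z(k)=(s_+b_k+k)+(n-s_+)b_k\ge nT_n(s_+).$$

Also $k\le G(s_+)\le s_+B(s_-)+a_-$, so that

$$Z(k)\le(n+s_+)B(s_-)+a_-\le(1+c'/\alpha)\,nT_n(s_-).$$

Together with (5.5) and $nT_n\ge G$, these inequalities prove (2.2). □

The remaining arguments are deterministic. Both weights (2.3) and (2.4) tend to infinity and satisfy $0\le n\alpha'(n)\le1$, derivatives being taken on the right. Hence $n/\alpha(n)$ is eventually strictly increasing and unbounded, and $\alpha(n\alpha(n)^p)\sim\alpha(n)$ for each real $p$. If $G(n)=n^{o(1)}$, both weights are asymptotic to $\log n$.

From now on $n$ is real, with $R_n=R_{\lfloor n\rfloor}$. By the monotonicity noted after (5.1), the inequalities (2.2) remain valid. For a given $c>0$ we write

$$w=\alpha(n)/c,\qquad s=s(n)=n/w .$$

The next lemma shows that a bounded risk ratio is possible only at the two extremes of decay, with no alternation between them.

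LEMMA 5.5. *Let $J$ be concave and strictly increasing with $J(0)=0$, and put $\theta(v)=vJ'(v)/J(v)\in[0,1]$. Suppose that $nJ'(s)\le AJ(n)$ for some constant $A\ge1$ and all large $n$. Then one of the following holds:*

(a) *$J(s)\sim J(n)$ and $J(n)=n^{o(1)}$;*

(b) *$J(s)/s=O(J(n)/n)$ and $J(n)=n^{1-o(1)}$.*

PROOF. The hypothesis says that

$$\frac{w\,\theta(s)}{A}\le\frac{J(n)}{J(s)}=\exp\int_s^{ws}\theta(v)\frac{dv}v . \tag{5.8}$$

Call $v$ *steep* if $\theta(v)\ge1/2$, and fix $M>4A^2$. If $s$ is large and steep, then $[2s,2Ms]$ contains a steep point. Indeed this interval lies in $[s,ws]$. If it had no steep point, the right side of (5.8) would be at most $wM^{-1/2}<w/(2A)$, a contradiction.

Suppose that the steep points are unbounded. By iteration, every large $v$ has a steep point $u$ in $[v,2Mv]$. Then $\theta(v)\ge vJ'(u)/J(u)\ge1/(4M)$, and (5.8) gives $J(s)/s\le4MA\,J(n)/n$. Since $w\to\infty$, the map $n\mapsto s$ reaches a fixed bounded range in $o(\log n)$ steps. So $J(n)/n=n^{-o(1)}$, which is (b).

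Otherwise $\theta<1/2$ eventually, and (5.8) gives $\theta(s)\le Aw^{-1/2}$. As $w$ is nondecreasing in $s$, this bound holds throughout $[s,n]$. Hence $\log\{J(n)/J(s)\}\le Aw^{-1/2}\log w\to0$. Also $\theta\to0$, so $J(n)=n^{o(1)}$, which is (a). □

LEMMA 5.6. (i) *Condition* (F) *holds if and only if $G(n^2)\sim G(n)$.*

(ii) *Condition* (S) *holds if and only if*

$$r(n\alpha(n)^p)\sim r(n) \tag{5.9}$$

*for some $p\ne0$. In that case* (5.9) *holds for every real $p$.*

PROOF. (i) We always have $G(n)\le N(1/n)+1$. A nondecreasing function with $f(2u)\sim f(u)$ is $O(u)$, so either condition gives $G(n)=O(\log n)$. Then $B(n)\le n^{-1/2}$ for large $n$, and

$$N(n^{-1/2})\le G(n)\le N(1/n)+1\le G(n^2)+1 .$$

Either condition therefore implies $G(n)\sim N(1/n)$, and hence the other condition.

(ii) The last assertion follows by monotonicity and iteration. Write $b(x)=b_{\lfloor x\rfloor}$. From $\kappa(n)\le G(n)$ and the definition of $r$, for $0<\varepsilon<1$,

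$$b(G(n))\le r(n),\qquad(1-\varepsilon)r(n)\le b(\varepsilon G(n)). \tag{5.10}$$

Under (S), $b$ is slowly varying, and (5.10) gives $b(G(n))\sim r(n)$. Under (5.9), $r$ is slowly varying, so $\varepsilon G(2n/\varepsilon)\ge G(n)$ eventually. Then $b(G(n))\ge(1-\varepsilon)r(2n/\varepsilon)$, and again $b(G(n))\sim r(n)$.

Put $k=\lfloor G(n)\rfloor$, which takes every large integer value. In both cases slow variation and $G(n)=nr(n)$ give $\log k\sim\log n$. Also $b_k\sim r(n)$, so $\omega(k)\sim\alpha(n)$ for either weight.

Under (S), $G(n\alpha^{1/2})\le\alpha^{1/2}G(n)\le k\omega(k)$ eventually. Thus

$$r(n\alpha^{1/2})\ge b(k\omega(k))\sim b_k\sim r(n),$$

which proves (5.9). Under (5.9), $G(n\alpha^2)\sim\alpha^2G(n)$ eventually exceeds $k\omega(k)$. Thus

$$b(k\omega(k))\ge b(G(n\alpha^2))\sim r(n\alpha^2)\sim b_k,$$

which proves (S). □

PROOF OF THEOREM 2.2. Suppose that $\rho<\infty$. Fix $c>1$ and take $J=G$. By (2.2) and (5.1),

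$$nG'(s)\le nT_n(s)=G(s)\{1+(w-1)\theta(s)\}\le(\rho+o(1))G(n), \tag{5.11}$$

so Lemma 5.5 applies. Since $G(k/b_k)\le2k$, alternative (b) would force $b_k=k^{-o(1)}$, contrary to hypothesis.

Thus (a) holds, and $\alpha(n)\sim\log n\sim\log s$. Dividing (5.11) by $G(s)$ and then letting $c\downarrow1$, we get

$$\limsup_{s\to\infty}\theta(s)\log s\le\rho-1. \tag{5.12}$$

Integration gives

$$G(s)\le(\log s)^{\rho-1+o(1)}. \tag{5.13}$$

On the other hand, $\kappa$ has arbitrarily large jump points. At such a point $s$, both $\kappa(s-)$ and $\kappa(s)$ are minimizers, so

$$sB(s-)\ge s\{B(s-)-B(s)\}=\kappa(s)-\kappa(s-)\ge1 .$$

Hence $\theta(s-)\ge1/G(s)$, and (5.12) gives

$$G(s)\ge\rho^{-1}\log s\qquad\text{at every large jump point.} \tag{5.14}$$

Together, (5.13) and (5.14) prove (2.6).

If $b_k^{1/k}\to0$, then $G(s)\le N(1/s)+1=o(\log s)$. This contradicts (5.14), so $\rho$ cannot be finite. □

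PROOF OF THEOREM 2.3. (i) The $\beta_k^2$ decrease, so $\kappa(s)$ is the number of $k$ with $s\beta_k^2\ge1$. Therefore $\kappa(s)\sim\log s\,\log\log s$.

Since $\log(\beta_k^2/\beta_{k+1}^2)\sim1/\log k$, we have $s\beta_{\kappa(s)}^2\to1$ and

$$\beta_k^2\log k-\beta_{k+1}^2\log(k+1)\sim\beta_{k+1}^2 .$$

Summing the last relation gives $b_k\sim\beta_k^2\log k$. So $sB(s)\sim\log\log s$, $G(n)\sim\log n\,\log\log n$ and $\alpha(n)\sim\log n$. Hence

$$nT_n(s)=w\,sB(s)+\kappa(s)\sim(1+1/c)\,G(n).$$

Now let $c\to1$ from both sides in (2.2).

(ii) If (S) holds, then $r(n)\le T_n(s)\le r(s)\sim r(n)$ for every $c$, by Lemma 5.6. So $R_n\sim r(n)$.

Conversely, suppose that $R_n\sim r(n)$, and take $c=2$. Then (5.11) holds with $\rho=1$. The preceding proof shows that alternative (a) implies $\rho\ge2$. So (b) holds, that is, $r(s)=O(r(n))$. Consequently

$$r(nw^{-1/2})\le B(s)+\frac{\kappa(s)}{sw^{1/2}}\le T_n(s)+w^{-1/2}r(s)\le(1+o(1))\,r(n).$$

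This gives (5.9) with $p=-1/3$, and hence (S). □

PROOF OF THEOREM 2.1. For $c>0$ put

$$\Phi_c(t)=\min_k\{ctb_k+k\alpha(t)\}=\alpha(t)G(s(t)).$$

This function is locally Lipschitz for large $t$ and tends to infinity. Its derivative is $cB(s(t))+\alpha'(t)\kappa(s(t))$ almost everywhere.

For either weight, $0\le1/t-\alpha'(t)\le G'(t)/G(t)$. If $t_0$ is large and $t_0\le t\le n$, then $\kappa(s(t))\le\min\{G(t),G(s(n))\}$. Hence

$$\int_{t_0}^n\Big\{\frac1t-\alpha'(t)\Big\}\kappa(s(t))\,dt\le G(s(n))\Big\{1+\log\frac{G(n)}{G(s(n))}\Big\}\le G(s(n))(1+\log w),$$

which is $o(\Phi_c(n))$. It follows that

$$\int_{t_0}^n\{cB(s(t))+\kappa(s(t))/t\}\,dt\sim\Phi_c(n).$$

The integrand is within a factor $\max(c,1/c)$ of $T_t(s(t))$, and $\Phi_c$ is within the same factor of $\Phi_1$. Integrating (2.2) and letting $c\to1$ from both sides proves (2.5).

Now take $c=1$, so that $A_n\sim\alpha(n)G(s)=nr(s)=nH'(s)$. Suppose that $A_n\sim H(n)$. Then $\Phi_1(n)\sim H(n)$ also along real $n$, and Lemma 5.5 applies to the concave function $J=H$.

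In case (a), $G(n)\le H(n)=n^{o(1)}$, so $\alpha(n)\sim\log s$ and

$$G(s)\log s\sim H(s).$$

This says that $d\log H(s)/d\log\log s\to1$. Hence $H(s^2)\sim2H(s)$, and so $G(s^2)\sim G(s)$. By Lemma 5.6, (F) holds.

In case (b), $H(s)=O(H(n)/\alpha(n))=o(H(n))$. Since $r$ is nonincreasing,

$$(1+o(1))\,nr(s)=H(n)-H(s)\le\tfrac n2\,r(s)+\tfrac n2\,r(n/2).$$

Hence $r(n/2)\sim r(n/\alpha(n))$. This gives (5.9) with $p=-1/2$, so (S) holds.

For the converse we use Karamata's theorem: $\int_1^uf\sim uf(u)$ for a locally bounded, slowly varying $f$ (Bingham *et al.* (1987), Proposition 1.5.8). Under (S), $r$ is slowly varying, so $H(n)\sim nr(n)\sim nr(s)\sim A_n$. Under (F), $G(e^u)$ is slowly varying in $u$, so $H(n)\sim G(n)\log n$. In that case $\alpha(n)\sim\log n$ as well, and $G(s)\sim G(n)$ because $\sqrt n\le s\le n$. Again $A_n\sim H(n)$. □
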